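# A General Entropy Bound for Structured Covariance Matrix Estimation in the Local Differential Privacy Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a structured $p\times p$ covariance matrix from $n$ sub-Gaussian samples under $\epsilon$-local differential privacy, for $\epsilon\le1$. We prove that for *every* class of matrices with metric entropy $H$, a sequentially interactive protocol attains squared spectral error $\tilde O\big(\frac{p(p+H)}{n\epsilon^2}\big)$, with one bit per user. Neither term can be improved beyond logarithmic factors, and the statement is false without interaction. As a consequence, we determine the private minimax rate for sparse precision matrices, and for covariance or precision matrices that are the sum of an $s$-sparse matrix and a matrix of rank $r$. The rate is $\tilde\Theta\big(\frac{p^2(s+r)}{n\epsilon^2}\big)$. It is linear in the sparsity, whereas the non-private rate is quadratic. The main tool is a **Tangent Space Lemma**, which locates most of an unknown subspace from far fewer vectors than its dimension, by differentiating a convex projection.

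*Keywords:* Local Differential Privacy, Covariance Matrix Estimation, Graphical Models, Metric Entropy

## 1. Introduction

Estimators of large covariance matrices usually rely on structure. The matrix may be sparse, its inverse may be sparse as in a graphical model, or either may be perturbed by a few latent factors. The error is commonly measured in the spectral norm, since this norm controls eigenvalues and principal components.

When the samples describe individuals, they also have to be protected. In Local Differential Privacy (LDP), each user randomizes her record before sending it. This protects her even from the server, but it can change the difficulty of a high dimensional problem considerably [7].

The spectral norm is delicate even without privacy. For matrices with $s$ nonzero entries per row, counting parameters suggests a squared error of $\frac{s\log p}{n}$. Cai and Zhou [3] showed that the true rate is $\frac{s^2\log p}{n}$, using a "two-directional" lower bound. Wang and Xu [1] set out to turn that method into a general framework for locally private matrix estimation, and stated a non-interactive lower bound that is again quadratic in $s$. They asked whether it extends to sequentially interactive protocols, and whether other matrix problems can be treated. Behind both questions is the following one.

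*Given an arbitrary structured class of covariance matrices, how accurately can an interactive LDP protocol estimate its members in the spectral norm?*

We give a bound that holds for all classes at once, and show that it is tight for several basic ones. Our contributions are as follows.

1. For any class with metric entropy $H$, we give a protocol with squared spectral error $\tilde O\big(\frac{p(p+H)}{n\epsilon^2}\big)$ (Theorem 1). No convexity, sparsity or symmetry is assumed. In comparison, fitting the class to a privatized sample covariance gives $\tilde O\big(\frac{p^2\min\{p,H\}}{n\epsilon^2}\big)$, which gains nothing from structure once $H\ge p$.

2. We prove matching lower bounds for sparse, and sparse plus low rank, covariance and precision matrices. The rate is $\tilde\Theta\big(\frac{p^2(s+r)}{n\epsilon^2}\big)$ (Theorem 2). Thus the quadratic dependence on $s$ does not carry over to sequential LDP for sub-Gaussian data. Also unlike the non-private case, the rate in the $\ell_w$ operator norm depends on $w$ (Corollary 1).

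3. We show that Theorem 1 needs interaction. As soon as $r\ge2$, non-interactive protocols have error $\Omega\big(\min\{1,\frac{p^3}{n\epsilon^2}\}\big)$, as if there were no structure (Theorem 3).

The results concern sample complexity. The server works with a net of the class, which in general takes exponential time, and we have not optimized the logarithmic factors.

## 2. Related Work

Without privacy, sparse covariance and precision matrices are treated in [3, 4], and their versions with latent factors in [5, 6]. In the central model of privacy, sparse covariance matrices are studied in [2, 8, 9] and sparse precision matrices in [10]. In the local model, [2] analyzes non-interactive thresholding for data in the unit ball, and [1] is the starting point of this paper. Each of these works is tied to one structure.

Generic locally private selection among candidate distributions needs a number of users at least linear in the number of candidates [11], so it cannot give an entropy bound. Interaction is known to help for sparse and block-sparse means [12]. The closest general result that we know is by Amsel et al. [16], who learn a matrix from a finite family $\mathcal F$ with $\tilde O(\sqrt{\log|\mathcal F|})$ matrix-vector products. Their products are noiseless and their loss is the Frobenius norm.

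Several of our ingredients are known. The randomizer is a Gaussian version of the one in [7], and we use the noisy power method [17]. Stein's identity [18] for convex projections is the classical way to compute degrees of freedom [19]. We use the Jacobian itself as an estimate of a subspace, which to our knowledge is new. Lemma 4 is a form of the information bounds in [7, 13]. Planting a sparse random signal against adaptive measurements follows [13, 14], and the $p^2$ cost of finding a single correlated pair appears, for bounded communication, in [15].

## 3. Preliminaries

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Projectors are orthogonal, and $\Pi_E$ is the projector onto $E$. The letters $c,C$ denote positive absolute constants. Throughout, $0<\epsilon\le1$,
$$N=n\epsilon^2,\qquad L=\text{the smallest even integer}\ \ge\log_2(8np),$$
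and $\tilde O,\tilde\Theta$ hide powers of $L$.

Let $\mathcal P$ be the set of zero-mean distributions on $\mathbb R^p$ with
$$\mathbb P\{|\langle v,X\rangle|>t\}\le2e^{-t^2/2}\qquad\text{for all }t>0,\ \|v\|=1.$$
Such a distribution has $\mathbb E\langle v,X\rangle^4\le16$, and its covariance satisfies $\|\Sigma\|\le4$. The set $\mathcal P$ contains $\mathcal N(0,\Sigma)$ whenever $\|\Sigma\|\le1$.

### 3.1. Local Differential Privacy and Private Minimax Risk

Users hold i.i.d. samples $X_1,\dots,X_n$ and share public coins $Z_0$. In a *sequentially interactive* protocol, user $i$ sends one message $Z_i$ with conditional density $q_i(z_i\mid x_i,z_{0:i-1})$. The protocol is *non-interactive* if $q_i$ does not depend on $z_{1:i-1}$.

**Definition 1.** *The protocol is $\epsilon$-LDP if $q_i(z_i\mid x,z_{0:i-1})\le e^\epsilon q_i(z_i\mid x',z_{0:i-1})$ for all $i,x,x'$ and $z_{0:i}$.*

**Definition 2.** *For $\mathcal P'\subseteq\mathcal P$ and a matrix parameter $\Theta(P)$, the sequential private minimax risk is*
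$$\mathcal M_n^{Int}(\mathcal P')=\inf\ \sup_{P\in\mathcal P'}\mathbb E\|\hat\Theta-\Theta(P)\|^2,$$
*where the infimum is over sequentially interactive $\epsilon$-LDP protocols and estimators. Restricting to non-interactive protocols defines $\mathcal M_n^{Nint}(\mathcal P')$.*

### 3.2. Classical Tools

- **Stein's identity** [18]. If $Y\sim\mathcal N(0,\Gamma)$ with $\Gamma\succ0$ and $\psi$ is Lipschitz, then $\mathbb E\langle Y,\psi(Y)\rangle=\mathbb E\operatorname{tr}(\Gamma\,\nabla\psi(Y))$.
- **Entropy power inequality** [20]. For i.i.d. random vectors $\xi_i$ with a density and finite covariance, the differential entropy of $m^{-1/2}\sum_{i\le m}\xi_i$ is at least that of $\xi_1$.
- **Matrix Rademacher series** [21]. For symmetric $p\times p$ matrices $B_i$ and independent uniform signs $\sigma_i$, we have $\mathbb P\{\|\sum\sigma_iB_i\|\ge x\}\le2p\exp\big(-x^2/(2\|\sum B_i^2\|)\big)$.
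- **Fano's inequality.** If every fixed guess of a random parameter $\omega$ succeeds with probability at most $\beta$, then a guess based on $Z$ succeeds with probability at most $(I(\omega;Z)+\log2)/\log(1/\beta)$.

## 4. General Entropy Bound

This section proves our main result.

**Theorem 1.** *Let $\mathcal F$ be any finite nonempty set of symmetric $p\times p$ matrices of norm at most 4, and let $H=\log|\mathcal F|$. There is a sequentially interactive $\epsilon$-LDP protocol, with $O(L^5)$ rounds and one bit per user, such that for every $P\in\mathcal P$ with covariance $\Sigma$,*
$$\mathbb E\|\hat\Sigma-\Sigma\|^2\le CL^{8}\min_{F\in\mathcal F}\|\Sigma-F\|^2+CL^{21}\,\frac{p(p+H)}{n\epsilon^2}.\tag{1}$$

For an infinite class, one takes $\mathcal F$ to be a net in the spectral norm.

The plan is as follows. Least squares over $\mathcal F$ leaves a residual in which only a small fraction of the eigenvalues are large. We find a subspace of half the dimension outside which the residual is small, and recurse on it. The power method supplies random vectors from the large eigendirections, but we can afford only about $1+H/p$ of them. They need not span those directions, and a candidate in $\mathcal F$ that fits them may overfit. Lemma 2 overcomes this difficulty.

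We assume $n\ge9L^6$, since otherwise $\hat\Sigma=0$ satisfies (1).

### 4.1. Reduction to Gaussian Queries

Set
$$n_0=\Big\lfloor\frac n{9L^6}\Big\rfloor,\qquad K=200L^{5/2},\qquad \tau=\tanh\frac\epsilon2,\qquad \nu=\frac{\sqrt{\pi/2}\,K}{\tau\sqrt{n_0}}.$$
Then $1/n\le\nu^2\le CL^{11}/N$. A *Gaussian query* is a pair $(A,B)$ of matrices with $p$ rows. Its answer is
$$A^\top\Sigma B+\nu\|A\|_F\|B\|_F\,\Xi .$$
Here and below, $\Xi$ denotes a fresh matrix of independent standard Gaussians.

**Lemma 1.** *Any algorithm making at most $3L^5$ adaptive Gaussian queries can be implemented by an $\epsilon$-LDP protocol that takes one bit from each of $n_0$ new users per query. For every $P\in\mathcal P$, the output distribution changes by at most $0.03$ in total variation.*

*Proof.* Fix a query with $a=\|A\|_F\|B\|_F>0$. A user computes $w=A^\top XX^\top B$, viewed as a vector, and $\bar w=w\mathbb 1\{\|w\|\le Ka\}$. Given her own public vector $g\sim\mathcal N(0,I)$, she sends a sign $b$ with mean
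$$\tau\,\frac{\|\bar w\|}{Ka}\operatorname{sign}\langle g,\bar w\rangle .$$
This is $\epsilon$-LDP because $(1+\tau)/(1-\tau)=e^\epsilon$. The server forms $\xi=bg$ for each user and answers $\nu aS$, where $S=n_0^{-1/2}\sum\xi_i$.

Expanding $A$ and $B$ in singular vectors gives
$$\mathbb E\|w\|^2\le16a^2,\qquad \mathbb P\{\|w\|>Ka\}\le4pe^{-K/2}\le1/n.\tag{2}$$
The function $h(g)=\mathbb E[b\mid g]$ is odd, so $\xi$ has density $1+h$ with respect to $\mathcal N(0,I)$. By (2), $|h|\le4/K$, and hence $D_{kl}(\xi\|\mathcal N(0,I))\le16/K^2$.

Centering the Gaussian at $\mathbb E\xi$ can only decrease this divergence. Since $S$ and $\xi$ have the same covariance, the entropy power inequality gives
$$D_{kl}(S\|\mathcal N(\mathbb ES,I))\le D_{kl}(\xi\|\mathcal N(\mathbb E\xi,I))\le16/K^2.$$
We have $\mathbb ES=\mathbb E\bar w/(\nu a)$. Moving the center to $\mathbb Ew/(\nu a)$ adds $\|\mathbb E(w-\bar w)\|^2/(2\nu^2a^2)$ to the divergence. By (2) and Cauchy–Schwarz, this is at most $8/(n\nu^2)\le8/K^2$.

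By the chain rule, the divergence over all queries is at most $3L^5\cdot24/K^2=0.0018$. Pinsker's inequality completes the proof. □

### 4.2. The Tangent Space Lemma

We fix
$$\eta=\frac1{100},\qquad\kappa=\frac1{4L^3},\qquad\delta=10^{-12}\kappa^2 .$$

**Lemma 2 (Tangent Space Lemma).** *Let $\mathcal L$ be a finite list of subspaces of $\mathbb R^q$, each of dimension at most $\delta q$, and let $k\ge1$ satisfy $\log|\mathcal L|\le\delta qk$. There is a map from matrices $Y\in\mathbb R^{q\times k}$ to projectors $\Pi(Y)$ of rank at most $\kappa q$ with the following property. Suppose that the columns of $Y$ are i.i.d. $\mathcal N(0,\Gamma)$, where*
$$\Gamma\succeq\eta^2I,\qquad\operatorname{tr}\Gamma\le2q,\qquad\operatorname{tr}\big((I-\Pi_E)\Gamma\big)\le4\eta^2q\ \text{ for some }E\in\mathcal L.\tag{3}$$
*Then $\mathbb E\operatorname{tr}\big((I-\Pi(Y))\Gamma\big)\le q/8$.*

The map does not depend on $\Gamma$ or $E$. Note that a single vector suffices for a list of $e^{\delta q}$ subspaces.

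*Proof.* Let $\rho=50\sqrt{qk}$. Let $\mathcal K$ be the convex hull of all $V\in\mathbb R^{q\times k}$ with $\|V\|_F\le\rho$ whose columns lie in a common member of $\mathcal L$. Let $\phi$ be the Euclidean projection onto this compact set.

The map $\phi$ is 1-Lipschitz and is the gradient of a convex function. So almost everywhere its Jacobian is symmetric and lies between $0$ and $I$. Indexing columns by $j$, define
$$J=\frac1k\sum_{j=1}^k\frac{\partial\phi_j}{\partial y_j}(Y)\in\mathbb R^{q\times q},\qquad0\preceq J\preceq I .$$
Let $\Pi(Y)$ project onto the top $\lfloor\kappa q\rfloor$ eigenvectors of $J$. Then $J\preceq\Pi(Y)+\frac{\operatorname{tr}J}{\kappa q}I$, and therefore
$$\operatorname{tr}\big((I-\Pi(Y))\Gamma\big)\le\operatorname{tr}\big((I-J)\Gamma\big)+\frac2\kappa\operatorname{tr}J.\tag{4}$$
We bound both terms with Stein's identity.

For the first term, using $(x-\rho)_+\le x^2/(4\rho)$,
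$$\|Y-\phi(Y)\|_F\le\|(I-\Pi_E)Y\|_F+\frac{\|Y\|_F^2}{4\rho}.$$
By (3) and the Gaussian moment bound $\mathbb E\|Y\|_F^4\le3(2qk)^2$, the right side has $L^2$ norm at most $0.04\sqrt{qk}$. Hence
$$k\,\mathbb E\operatorname{tr}\big((I-J)\Gamma\big)=\mathbb E\langle Y,Y-\phi(Y)\rangle\le\sqrt{2qk}\cdot0.04\sqrt{qk}\le0.06\,qk.\tag{5}$$

For the second term, write $Y=Y'+\eta G$, with $G$ standard Gaussian and independent of $Y'$. Conditionally on $Y'$, Stein's identity applies to $G$. Since $\phi(Y)\in\mathcal K$,
$$\eta k\,\mathbb E\operatorname{tr}J=\mathbb E\langle G,\phi(Y)\rangle\le\rho\,\mathbb E\max_{E'\in\mathcal L}\|\Pi_{E'}G\|_F\le\rho\big(\sqrt{\delta qk}+\sqrt{2\log|\mathcal L|}\big).$$
The last step is Gaussian concentration for the 1-Lipschitz functions $\|\Pi_{E'}G\|_F$. The right side is at most $125\sqrt\delta\,qk$, so $\mathbb E\operatorname{tr}J\le0.0125\,\kappa q$. With (4) and (5), we obtain the bound $0.085\,q\le q/8$. □

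### 4.3. Deflation

Let $U\in\mathbb R^{p\times q}$ have orthonormal columns, let $\hat F\in\mathcal F$, and put
$$D=U^\top(\Sigma-\hat F)U,\qquad\text{so that }\|D\|\le8.$$
From the query $(U,UV)$, the server obtains $DV+\nu\sqrt q\|V\|_F\,\Xi$. Suppose that it also holds subspaces $E_F\subseteq\mathbb R^q$, for $F\in\mathcal F$, each of dimension at most $\delta q$. Let
$$k=\Big\lfloor\frac H{\delta q}\Big\rfloor+1,\qquad\mu=\min_{F\in\mathcal F}\|(I-\Pi_{E_F})D\|.$$
For a projector $R$ on $\mathbb R^q$, we measure the size of $DR$ by the potential
$$\Psi(R)=\frac1q\operatorname{tr}\big[(RD^2R)^L\big].$$

**Procedure Deflate$(R,\lambda)$.** Let $M_t=DR$ for odd $t$ and $M_t=RD$ for even $t$.

1. Draw a standard Gaussian matrix $V_0\in\mathbb R^{q\times k}$.
2. For $t=1,\dots,L$: if $\nu\sqrt q\|V_{t-1}\|_F>\lambda\eta/\sqrt L$, stop and return $R$. Otherwise use one query to form
$$V_t=\lambda^{-1}M_tV_{t-1}+\eta L^{-1/2}\,\Xi_t.\tag{6}$$
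3. Let $Y=V_L+\eta\,\Xi$. Compute $\Pi(Y)$ from Lemma 2 for the list $\{RE_F:F\in\mathcal F\}$. Return the projector $R'$ onto $\operatorname{range}R\cap\ker\Pi(Y)$.

In Step 2, the noise coming from the query is conditionally Gaussian, with a known covariance of at most $(\eta^2/L)I$. The server adds Gaussian noise with the complementary covariance. So (6) holds exactly, with $\Xi_t$ independent of the past.

**Lemma 3.** *The output $R'$ always satisfies $R'\preceq R$, $\operatorname{rank}(R-R')\le\kappa q$ and $\Psi(R')\le\Psi(R)$. If*
$$\Psi(R)\le\lambda^{2L}\qquad\text{and}\qquad\lambda\ge\max\{100\mu,\ 400L\nu q\sqrt k\},\tag{7}$$
*then $\Psi(R')\le\lambda^{2L}/2$ with probability at least $1/2$.*

*Proof.* The first two claims hold by construction. Let $B=RD^2R$, so that $R'D^2R'=R'BR'$. Apply $(v^\top Bv)^L\le v^\top B^Lv$ to an orthonormal eigenbasis of $R'BR'$ in the range of $R'$. This gives
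$$q\Psi(R')\le\operatorname{tr}(R'B^L),\tag{8}$$
which implies the third claim.

Now assume (7). For the analysis, continue the recursion (6) up to $t=L$ even if the procedure stops. Put $W_{t,u}=\lambda^{u-t}M_t\cdots M_{u+1}$, with $W_{t,t}=I$. The factors alternate between $DR$ and its transpose. So the singular values of $W_{t,u}$ are the $(t-u)$-th powers of those of $DR/\lambda$. By Jensen's inequality and (7), $\|W_{t,u}\|_F^2\le q$. Since
$$V_t=W_{t,0}V_0+\eta L^{-1/2}\sum_{u=1}^tW_{t,u}\Xi_u,$$
we get $\mathbb E\|V_t\|_F^2\le2qk$. By (7), stopping requires $\|V_{t-1}\|_F^2>16Lqk$ for some $t\le L$. This has probability at most $1/8$.

The columns of $Y$ are i.i.d. Gaussian with covariance
$$\Gamma=W_{L,0}W_{L,0}^\top+\frac{\eta^2}L\sum_{u=1}^LW_{L,u}W_{L,u}^\top+\eta^2I .$$
As $L$ is even, the first term equals $B^L/\lambda^{2L}$. It has trace at most $q$, and the other terms together have trace at most $2\eta^2q$.

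Let $F$ attain the minimum defining $\mu$, and let $E=RE_F$. We have $W_{L,0}=\lambda^{-1}RDW_{L-1,0}$ and $(I-\Pi_E)R\,\Pi_{E_F}=0$. Hence
$$\|(I-\Pi_E)W_{L,0}\|_F\le\frac\mu\lambda\|W_{L-1,0}\|_F\le\eta\sqrt q .$$
Thus (3) holds. By Lemma 2 and Markov's inequality, $\operatorname{tr}((I-\Pi(Y))\Gamma)\le q/2$ with probability at least $3/4$.

Suppose this happens and the procedure does not stop. Then $R'\preceq I-\Pi(Y)$, and (8) together with $B^L\preceq\lambda^{2L}\Gamma$ gives $\Psi(R')\le\lambda^{2L}/2$. □

### 4.4. The Protocol

Start with $U_0=I_p$. For $l=0,1,\dots$, as long as $U=U_l$ has $q\ge1$ columns, do the following.

1. Query $(U,U)$. Let $\hat F=\hat F_l$ minimize over $\mathcal F$ the Frobenius distance from $U^\top FU$ to the answer.
2. For each $F\in\mathcal F$, let $E_F$ be spanned by the $\lfloor\delta q\rfloor$ eigenvectors of $U^\top(F-\hat F)U$ with the largest absolute eigenvalues.
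3. Set $R=I_q$. For $j=0,\dots,2L^2-1$, repeat $L$ times: $R\leftarrow\text{Deflate}(R,\lambda_j)$, where $\lambda_j=8\cdot2^{-j/(2L)}$.
4. Let the columns of $U_{l+1}$ be an orthonormal basis of $U(\ker R)$.

With $Q_l=U_lU_l^\top$, output
$$\hat\Sigma=\sum_l\big(Q_l\hat F_lQ_l-Q_{l+1}\hat F_lQ_{l+1}\big).$$

*Proof of Theorem 1.* By Lemma 3, $\dim\ker R\le2L^3\kappa q=q/2$. So there are at most $L$ levels and at most $3L^5$ queries. We first analyze the protocol with exact Gaussian queries. Let $F^*$ attain $\alpha=\min_F\|\Sigma-F\|$. Fix a level and condition on the past.

The answer in Step 1 is $U^\top\Sigma U+\nu q\,\Xi$. Let $\Delta=U^\top(\hat F-F^*)U$. Comparing the fits of $\hat F$ and $F^*$ gives
$$\|\Delta\|_F^2\le2\big\langle U^\top(\Sigma-F^*)U+\nu q\,\Xi,\ \Delta\big\rangle .$$
By a union bound over $\mathcal F$, with probability at least $1-e^{-L}$,
$$\|\Delta\|_F\le2\sqrt q\,\alpha+2\nu q\sqrt{2(H+L)}.$$
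Step 2 ensures $\|(I-\Pi_{E_{F^*}})\Delta\|\le\|\Delta\|_F/\sqrt{\delta q}$. Therefore
$$\mu\le\alpha+\delta^{-1/2}\big(2\alpha+2\nu\sqrt{2q(H+L)}\big).$$
Also $q\sqrt k\le\sqrt{p(p+H)/\delta}$ and $\delta^{-1/2}=O(L^3)$. Hence the second condition in (7) holds for all $\lambda\ge\bar\lambda$, where
$$\bar\lambda=C\big(L^3\alpha+L^4\nu\sqrt{p(p+H)}\big).$$

Initially $\Psi(I)\le\lambda_0^{2L}$, and $\lambda_{j+1}^{2L}=\lambda_j^{2L}/2$. Suppose that $\Psi(R)\le\lambda_j^{2L}$ and $\lambda_j\ge\bar\lambda$. By Lemma 3, the $L$ calls with parameter $\lambda_j$ achieve $\Psi(R)\le\lambda_{j+1}^{2L}$, except with probability $2^{-L}$. The potential never increases, and $\lambda_{2L^2}\le1/(np)<\bar\lambda$. So, except with probability $2L^22^{-L}$, Step 3 ends with $\Psi(R)\le\bar\lambda^{2L}$. In that case
$$\|DR\|\le q^{1/(2L)}\bar\lambda\le2\bar\lambda .$$

By telescoping, $\Sigma=\sum_l(Q_l\Sigma Q_l-Q_{l+1}\Sigma Q_{l+1})$. So the level contributes to $\Sigma-\hat\Sigma$ the matrix
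$$U\big[D-(I-R)D(I-R)\big]U^\top=U\big[DR+RD(I-R)\big]U^\top,$$
whose norm is at most $4\bar\lambda$. Since $2^L\ge8n\ge72L^6$, the failure probability over all levels is at most $3L^32^{-L}<0.01$. By Lemma 1, the private implementation has $\|\hat\Sigma-\Sigma\|\le4L\bar\lambda$ with probability at least $0.9$.

Finally, run $3L$ independent copies in parallel, which takes at most $n$ users. Select the output that is the center of the smallest spectral-norm ball containing more than half of the outputs. By Hoeffding's inequality, its error is at most $12L\bar\lambda$, except with probability $e^{-0.96L}\le1/n$. If its norm exceeds 8, replace it by 0. This does not increase the error, and bounds it by 12. Hence $\mathbb E\|\hat\Sigma-\Sigma\|^2\le144L^2\bar\lambda^2+144/n$, and (1) follows from $\nu^2\le CL^{11}/N$. □

## 5. Tight Rates for Private Sparse Covariance and Precision Estimation

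Let $\mathcal G(s,r)$ be the set of sums of two symmetric matrices: one with at most $s$ nonzero off-diagonal entries in each column, and one with rank at most $r$ and norm at most 4. We consider two problems:
$$\mathcal P_{cov}(s,r)=\{P\in\mathcal P:\ \tfrac14I\preceq\Sigma\preceq I,\ \Sigma\in\mathcal G(s,r)\},\qquad\Theta=\Sigma,$$
$$\mathcal P_{prec}(s,r)=\{P\in\mathcal P:\ \tfrac14I\preceq\Sigma\preceq I,\ \Sigma^{-1}\in\mathcal G(s,r)\},\qquad\Theta=\Sigma^{-1}.$$
The first covers approximate factor models [5]. The second covers Gaussian graphical models of degree $s$, with or without latent variables [6]. Under these eigenvalue bounds, estimating $\Sigma$ and estimating $\Sigma^{-1}$ are equivalent up to constants: move the estimate to a nearest matrix obeying the bounds, and invert.

We assume $p\ge400$, $1\le s<p$ and $0\le r\le p$. We begin with two information inequalities. Let $\mathsf M_P$ be the distribution of the transcript when the data come from $P$, and write $Pf=\int f\,dP$.

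**Lemma 4.** *Let $P_0$ be fixed, let $P_\omega$ be random, and let $V=\sup_{|f|\le1}\mathbb E_\omega(P_\omega f-P_0f)^2$. Every sequentially interactive $\epsilon$-LDP protocol satisfies $\mathbb E_\omega D_{kl}(\mathsf M_{P_0}\|\mathsf M_{P_\omega})\le9NV$. A non-interactive one also satisfies $\mathbb E_\omega D_{kl}(\mathsf M_{P_\omega}\|\mathsf M_{P_0})\le3NV$.*

*Proof.* Fix a transcript and view $q_i$ as a function of $x$. Let $g_i=q_i/P_0q_i-1$, so that $|g_i|\le e^\epsilon-1$, and let $a_i=P_\omega g_i-P_0g_i$. Then $\mathbb E_\omega a_i^2\le3\epsilon^2V$ and
$$\frac{d\mathsf M_{P_\omega}}{d\mathsf M_{P_0}}=\prod_i(1+a_i).$$
The factor $1+a_i$ is the likelihood ratio when only user $i$ draws from $P_\omega$. So $a_i$ has mean zero under $\mathsf M_{P_0}$. The first claim now follows from $a_i-\log(1+a_i)\le a_i^2/(1+a_i)\le3a_i^2$.

Without interaction, the messages are independent given the public coins. Bounding the divergence of each message by its $\chi^2$-divergence gives the second claim. □

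The first claim uses only the product form of the transcript density. Hence it, and the lower bound in Theorem 2, also hold for fully interactive protocols [22].

**Lemma 5.** *Let $P_0=\mathcal N(0,I)$, $P_{t,u,v}=\mathcal N(0,I+t(uv^\top+vu^\top))$ and $|f|\le1$.*

*(a) Let $u_1,\dots,u_p$ be the columns of a matrix of norm at most 2, and let $|t_{ij}|\le t\le1/16$. Then*
$$\sum_{i<j}(P_{t_{ij},u_i,u_j}f-P_0f)^2\le36t^2.$$

*(b) Let $u,v$ be independent and uniform on $\{\pm h^{-1/2}\}^h$, placed on disjoint sets of $h$ coordinates, and let $0\le t\le1/2$. Then $\mathbb E(P_{t,u,v}f-P_0f)^2\le4t^2/h^2$.*

*Proof.* All the covariance perturbations have norm below 1, so the densities lie in $L^2(P_0)$. It therefore suffices to treat polynomials $f$ with $P_0f^2\le1$. Let $T_j=P_0\nabla^jf$, a symmetric tensor. The Hermite expansion gives $\sum_j\|T_j\|_F^2/j!\le1$. Changing the covariance by $t(uv^\top+vu^\top)$ acts on polynomials as $\exp(t\partial_u\partial_v)$, so
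$$P_{t,u,v}f-P_0f=\sum_{\ell\ge1}\frac{t^\ell}{\ell!}\big\langle T_{2\ell},u^{\otimes\ell}\otimes v^{\otimes\ell}\big\rangle.\tag{9}$$

(a) Composing $T_{2\ell}$ with the given matrix in every slot yields a symmetric tensor of squared norm at most $16^\ell(2\ell)!$. For each $i<j$, it has $\binom{2\ell}\ell$ entries equal to $\langle T_{2\ell},u_i^{\otimes\ell}\otimes u_j^{\otimes\ell}\rangle$, and different pairs use different positions. So the $\ell$-th term of (9), as a vector indexed by pairs, has norm at most $(4t)^\ell$. These norms sum to at most $6t$.

(b) Only one of $\binom{2\ell}\ell$ disjoint blocks of $T_{2\ell}$ of equal norm enters (9). Its squared norm is at most $(\ell!)^2$. On its coordinates, $\mathbb E(uu^\top)^{\otimes\ell}\preceq\mathbb E[uu^\top]\otimes I=I/h$, and likewise for $v$. So the $\ell$-th term has $L^2$ norm at most $t^\ell/h$, and these sum to at most $2t/h$. □

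We now construct the hard instances. Let
$$(a,b)=(p,s),\qquad\text{or, if }r\ge2,\quad(a,b)=(\lfloor r/2\rfloor,p).$$
Call $e=(i,j)$ a *pair* if $i<j\le p$ and $i\le a$. Let $B_e$ have ones in positions $(i,j)$ and $(j,i)$, and zeros elsewhere. For a small absolute constant $c_0$, put
$$m=\Big\lfloor\frac{ab}{400}\Big\rfloor,\qquad\theta^2=c_0\min\Big\{\frac1{b\log p},\frac{ap}N\Big\}.$$
Draw $(e_1,\dots,e_m)$ uniformly among sequences of distinct pairs that form a graph of maximum degree at most $b$. With independent uniform signs $\sigma_i$, let
$$\Theta=\operatorname{diag}(d)+\theta\sum_{i=1}^m\sigma_iB_{e_i}.$$
For the covariance problem, every $d_i$ equals $1/2$. For the precision problem, $d$ is uniform on $[2,3]^p$.

Call $\Theta$ *valid* if it obeys the eigenvalue bounds of the problem. The data are then Gaussian with parameter $\Theta$, and otherwise they are $\mathcal N(0,I)$. A valid instance belongs to the class, because its off-diagonal part is $s$-sparse in the first case and has rank at most $2a\le r$ in the second.

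**Lemma 6.** *For every sequentially interactive $\epsilon$-LDP protocol and estimator, the following holds with probability at least $3/4$: $\Theta$ is valid, and more than $m/2$ pairs have $|\hat\Theta_e-\Theta_e|\ge\theta/2$.*

*Proof.* Let $\hat{\mathcal E}$ consist of the $2m$ pairs with the largest $|\hat\Theta_e|$. We claim that
$$\mathbb P\{e_m\in\hat{\mathcal E}\}\le0.1.\tag{10}$$
Let $\Theta_0=\Theta-\theta\sigma_mB_{e_m}$. By the matrix Rademacher bound, the off-diagonal part of $\Theta_0$ has norm at most $1/8$ with probability at least $0.99$. Then $\Theta_0$ and $\Theta$ are both valid. Condition on such a choice of the first $m-1$ signed pairs.

At most $2m/b\le a/200$ vertices have degree $b$. So $e_m$ is uniform on a set of at least $a(p-1)/2-ap/200-m\ge ap/4$ pairs. If the data were generated from $\Theta_0$, they would be independent of $e_m$. The event in (10) would then have probability at most $8m/(ap)\le0.02$. We now compare this null experiment with the true one. Let $\Sigma$ be the covariance matrix corresponding to $\Theta_0$, and write $e=e_m=(i,j)$ and $\sigma=\sigma_m$.

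*Covariance problem.* The true covariance is $\Sigma+\sigma\theta B_e$. After whitening, Lemma 5(a) applies, for each sign, to the columns of $\Sigma^{-1/2}$. By Lemma 4 and Pinsker's inequality, the average total variation distance between the two transcripts is at most
$$C\sqrt{N\theta^2/(ap)}\le C\sqrt{c_0}.\tag{11}$$

*Precision problem.* Adding an edge also changes two variances at second order, and we use the random diagonal to hide this. Let
$$x=\frac{2\theta}{1+\sqrt{1+4\Sigma_{ii}\Sigma_{jj}\theta^2}},\qquad t=\frac{-\sigma x}{1+\sigma x\Sigma_{ij}} .$$
Then $x=\theta(1-\Sigma_{ii}\Sigma_{jj}x^2)$ and $|t|\le2\theta$. By the Woodbury identity, $(\Sigma+t\Sigma B_e\Sigma)^{-1}-\Theta_0$ vanishes outside the block $\{i,j\}^2$, where it equals
$$-\begin{pmatrix}\Sigma_{ii}&-\sigma/x\\-\sigma/x&\Sigma_{jj}\end{pmatrix}^{-1}=\begin{pmatrix}\theta x\Sigma_{jj}&\sigma\theta\\\sigma\theta&\theta x\Sigma_{ii}\end{pmatrix}.$$
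Thus $\Theta'=(\Sigma+t\Sigma B_e\Sigma)^{-1}$ is $\Theta$ with $(d_i,d_j)$ shifted by $\theta x(\Sigma_{jj},\Sigma_{ii})$.

This shift and its derivatives in $(d_i,d_j)$ are $O(\theta^2)$, since $\partial\Sigma_{uv}/\partial d_i=-\Sigma_{ui}\Sigma_{iv}$. Fix $e$, $\sigma$ and the other coordinates of $d$. The shifted vector then has density at most $1+O(\theta^2)$, and is supported within $O(\theta^2)$ of $[2,3]^2$. So generating the data from $\Theta'$ instead of $\Theta$ changes the probability in (10) by $O(\theta^2)$. To compare $\Theta'$ with $\Theta_0$, condition on $d$ and whiten. Lemma 5(a) applies to the columns of $\Sigma^{1/2}$, and gives (11) again.

In both problems, the probability in (10) is at most $0.03+C\sqrt{c_0}$. This proves (10) for small $c_0$.

By exchangeability and Markov's inequality, $\hat{\mathcal E}$ contains fewer than $m/2$ planted pairs with probability at least $0.8$. Suppose that at most $m/2$ pairs had error at least $\theta/2$. Then at most $3m/2$ pairs would have $|\hat\Theta_e|>\theta/2$, so all of them would lie in $\hat{\mathcal E}$. At least $m/2$ of them would be planted, a contradiction. Since $\Theta$ is valid with probability at least $0.99$, the lemma follows. □

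**Theorem 2.** *For $\mathcal P'=\mathcal P_{cov}(s,r)$ and for $\mathcal P'=\mathcal P_{prec}(s,r)$,*
$$c\min\Big\{\frac1{\log p},\ \frac{p^2(s+r)}{n\epsilon^2}\Big\}\le\mathcal M_n^{Int}(\mathcal P')\le CL^{22}\,\frac{p^2(s+r)}{n\epsilon^2}.$$
*The lower bound holds already for Gaussian data.*

*Proof.* On the event of Lemma 6, one of the first $a$ rows contains at least $m/(2a)\ge b/1600$ errors of size at least $\theta/2$. Hence
$$\|\hat\Theta-\Theta\|^2\ge cb\theta^2=cc_0\min\{1/\log p,\ abp/N\}.$$
Taking the better choice of $(a,b)$ gives the lower bound.

For the upper bound, the sparse part of $\Theta$ has at most $p(s+1)$ nonzero entries, each of size at most 8. The low rank part is $\sum_{j\le r}\pm v_jv_j^\top$ with $\|v_j\|\le2$. Record the positions and signs, and round all these numbers to a grid of mesh $c/(np^2)$. Choosing one parameter of the class for each outcome that occurs gives a $1/n$-net with $H\le Cp(s+r)L$. Apply Theorem 1 to the corresponding covariance matrices. □

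**Remark 1.** Both terms of $p(p+H)$ in Theorem 1 are necessary. The covariance instances with $(a,b)=(p,s)$ form a finite family with $H=O(ps\log p)$, which accounts for $pH$. By Lemmas 4 and 5(a), distinguishing $\frac12I$ from the fewer than $p^2$ matrices $\frac12I+\theta B_e$ requires $N\ge cp^2/\theta^2$, which accounts for $p^2$.

**Remark 2.** The hard instances of [1] are Gaussians with covariance of order $1/p$. At that scale, the upper bound of Theorem 2 reads $\tilde O(s/(n\epsilon^2))$. So those instances cannot give a sequential lower bound of order $s^2\log p/(n\epsilon^2)$. The class of all distributions on the unit ball is larger, and we make no claim about it. We use no result of [1]. Equation (10) there treats the $\chi^2$-divergence as multiplicative over products, whereas it is $1+\chi^2$ that is multiplicative.

A standard Fano argument shows that Theorems 1 and 2 need interaction.

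**Theorem 3.** *If $r\ge2$, then for both classes, $\mathcal M_n^{Nint}(\mathcal P')\ge c\min\{1,\ p^3/(n\epsilon^2)\}$.*

*Proof.* Take $u,v$ as in Lemma 5(b), with $h=\lfloor p/2\rfloor$ and $t^2=c_0\min\{1,p^3/N\}$. The Gaussian with covariance $\Sigma_{uv}=\frac12(I+t(uv^\top+vu^\top))$ lies in both classes. By Lemmas 4 and 5(b), for small $c_0$,
$$I(u,v;Z)\le12Nt^2/h^2\le h/100 .$$
If $\|\Sigma_{uv}-\Sigma_{u'v'}\|\le t/4$, then testing against $u$ and $v$ gives $\langle u,u'\rangle\langle v,v'\rangle\ge1/2$. For fixed $u'$, this has probability at most $2e^{-h/8}$. So every fixed matrix is within $t/8$ of $\Sigma_{uv}$ with probability at most $2e^{-h/8}$. By Fano's inequality, any estimator errs by more than $t/8$ with probability at least $1/2$. □

Without privacy, the rate for sparse covariance matrices is the same in all the norms $\|A\|_w=\sup_x\|Ax\|_w/\|x\|_w$ [3]. Under sequential LDP, it is not.

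**Corollary 1.** *Let $r=0$, $w\in[1,\infty]$ and $n\epsilon^2\ge p^2s\log p$. For both classes, the sequential private minimax risk in the squared $\ell_w$ operator norm is*
$$\tilde\Theta\Big(\frac{p^2\,s^{1+|1-2/w|}}{n\epsilon^2}\Big).$$

*Proof.* Replace the estimate of Theorem 2 by a nearest matrix in $\mathcal G(s,0)$, which at most doubles the spectral error. The error $\Delta$ then has at most $2s+1$ nonzero entries per row and column, so $\|\Delta\|_1=\|\Delta\|_\infty\le\sqrt{2s+1}\,\|\Delta\|$. The Riesz–Thorin theorem gives $\|\Delta\|_w\le(2s+1)^{|1/2-1/w|}\|\Delta\|$, and the upper bound follows.

For the lower bound, use Lemma 6 with $(a,b)=(p,s)$, so that $\theta^2=c_0p^2/N$. Some column and some row each contain at least $s/1600$ errors of size at least $\theta/2$. The $\ell_w$ operator norm is at least the $\ell_w$ norm of any column, and at least the dual norm of any row. It is therefore at least $c\theta s^{\max\{1/w,\,1-1/w\}}$. □

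## 6. Conclusion and Discussion

We have shown that, with interaction, metric entropy bounds the locally private spectral-norm risk of every class of sub-Gaussian covariance matrices. The bound gives the minimax rate, up to logarithmic factors, for sparse and sparse plus low rank covariance and precision matrices.

Three questions remain. The first is computational: can the rate for sparse precision matrices be reached in polynomial time, and with far fewer logarithmic factors? The second concerns individual classes. Theorem 1 is optimal as a function of $p$ and $H$, but some classes, such as diagonal matrices, are easier, and we do not have a quantity that gives the rate of every class. The third is the range $\epsilon>1$, where one bit per user no longer uses the whole privacy budget and Lemma 1 would have to be replaced.

## References

[1] D. Wang, J. Xu, Tight lower bound of sparse covariance matrix estimation in the local differential privacy model, Theoretical Computer Science (2020).

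[2] D. Wang, J. Xu, Differentially private high dimensional sparse covariance matrix estimation, arXiv:1901.06413.

[3] T. T. Cai, H. H. Zhou, Optimal rates of convergence for sparse covariance matrix estimation, Annals of Statistics 40 (2012) 2389–2420.

[4] T. T. Cai, W. Liu, H. H. Zhou, Estimating sparse precision matrix: Optimal rates of convergence and adaptive estimation, Annals of Statistics 44 (2016) 455–488.

[5] J. Fan, Y. Liao, M. Mincheva, Large covariance estimation by thresholding principal orthogonal complements, Journal of the Royal Statistical Society B 75 (2013).

[6] V. Chandrasekaran, P. A. Parrilo, A. S. Willsky, Latent variable graphical model selection via convex optimization, Annals of Statistics 40 (2012).

[7] J. C. Duchi, M. I. Jordan, M. J. Wainwright, Minimax optimal procedures for locally private estimation, Journal of the American Statistical Association 113 (2018) 182–201.

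[8] S. Kumar, S. Pandey, P. Sarkar, K. Tian, On the curse of dimensionality in private sparse covariance estimation and PCA, arXiv:2606.21951.

[9] Z. Zhang, Improved private sparse covariance estimation with multiscale threshold tests, arXiv:2609.22783.

[10] D. Wang, M. Huai, J. Xu, Differentially private sparse inverse covariance estimation, in: GlobalSIP, 2018.

[11] S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu, H. Zhang, Locally private hypothesis selection, in: COLT, 2020.

[12] J. Acharya, C. L. Canonne, Z. Sun, H. Tyagi, The role of interactivity in structured estimation, arXiv:2203.06870.

[13] J. Acharya, C. L. Canonne, Z. Sun, H. Tyagi, Unified lower bounds for interactive high-dimensional estimation under information constraints, arXiv:2010.06562.

[14] E. Arias-Castro, E. J. Candès, M. Davenport, On the fundamental limits of adaptive sensing, arXiv:1111.4646.

[15] Y. Dagan, O. Shamir, Detecting correlations with little memory and communication, in: COLT, 2018.

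[16] N. Amsel et al., Query efficient structured matrix learning, arXiv preprint, 2025.

[17] M. Hardt, E. Price, The noisy power method: A meta algorithm with applications, in: NIPS, 2014.

[18] C. M. Stein, Estimation of the mean of a multivariate normal distribution, Annals of Statistics 9 (1981).

[19] M. Meyer, M. Woodroofe, On the degrees of freedom in shape-restricted regression, Annals of Statistics 28 (2000).

[20] T. M. Cover, J. A. Thomas, Elements of Information Theory, 2nd Edition, Wiley, 2006.

[21] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Foundations of Computational Mathematics 12 (2012).

[22] M. Joseph, J. Mao, S. Neel, A. Roth, The role of interactivity in local differential privacy, in: FOCS, 2019.
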